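\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rl}{R^*_{\mathrm{lin}}}
\newcommand{\ctr}{\mathbin{\lrcorner}}
\title{The Many-User Rate-Memory Trade-off of Cache-Aided Private Information Retrieval with Linear Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In cache-aided multi-user private information retrieval (MuPIR), $S$ servers hold the same $N$ files, and $K$ users aided by caches of size $M$ retrieve one file each. No set of $T<S$ servers may learn anything about the demands. The known scheme for general parameters is the product design, whose rate is a coded caching rate multiplied by a PIR rate. We give a joint design in which the files are polynomials and the servers broadcast non-commuting derivatives of them. With $\tau=T/S$, for dedicated caches and for cyclic wraparound multi-access caches, it approaches the rate $Nr$ for every $N$ and $K$, where $r\in(0,1]$ solves
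\[
M=\frac{(1-r)(1-\tau r)}{(1-\tau)r}.
\]
We prove that this rate is optimal up to a factor $1+o(1)$ among all schemes with linear answers and arbitrary, possibly nonlinear, cache placement. The converse holds when $K/N\to\infty$ and $L(M+1)=o(N)$, where $L$ is the number of caches that a user reads. For two non-colluding servers and $M=2$, the rate in this limit is $0.438N$, against $0.75N$ for the product design. For dedicated caches with $K\ge N$ and unrestricted answers, the new rate is optimal within a factor of two and an additive constant.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR)~\cite{Chor} lets a user download a file from replicated servers while hiding which file it is. Coded caching~\cite{MAN} uses content stored near the users to make one broadcast useful to many of them. Zhang, Wan, Sun, Ji and Caire~\cite{Zhang} combined the two for users with dedicated caches. Vaidya and Rajan~\cite{VR} extended the combination to multi-access networks, where each user reads several shared caches.

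For general parameters, both papers run a PIR scheme inside a coded caching scheme. Away from very large caches, both bound the optimal rate from below by dropping the privacy constraint. This leaves open how much privacy really costs, and whether it has to be paid for as a separate factor.

We answer these questions, for linear answers, when there are many more users than files and each user reads a small part of the library from the caches. The optimal rate is not a product. It is the root of a quadratic equation, and the cost of privacy depends on the cache size.

\textit{Notations}: We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. For an index set $\mathcal N$, $a_{\mathcal N}$ stands for $(a_n)_{n\in\mathcal N}$. Entropies are measured in files.

The next two subsections recall the results with which we compare.

\subsection{Private Information Retrieval~\cite{SJ,SJT}}
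Consider one user without a cache, $N$ files, and $S$ servers of which any $T$ may collude. Sun and Jafar showed that the least download is $1+\tau+\dots+\tau^{N-1}$ files, where $\tau=T/S$. For a large library, privacy therefore multiplies the rate by $1/(1-\tau)$.

\subsection{The Product Design~\cite{Zhang,VR}}
Let $T=1$. Suppose that there are $C$ caches of size $M$, with one user for every set of $L$ caches, as in~\cite{MKR}. When $t=CM/N$ is an integer, the scheme of~\cite{VR} has rate
\begin{equation}\label{eq:pd}
\frac{\binom{C}{t+L}}{\binom{C}{t}}\Big(1+\frac1S+\dots+\frac1{S^{N-1}}\Big).
\end{equation}
The case $L=1$ is the product design of~\cite{Zhang}. Combined with sending the whole uncached library, it is optimal within a factor of $8$, and it is exactly optimal for $M\ge N(K-1)/K$. A better scheme is given in~\cite{Zhang} for $N=K=2$. A scheme of product form for cyclic wraparound access is given in~\cite[Theorem~3]{VR}.

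\subsection{Our Contributions}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the following results.
\begin{itemize}
\item Theorem~\ref{thm:ach} gives a new achievable rate for all $N,K,S,T$, whenever all caches are read by equally many users. The scheme is in Section~\ref{sec:scheme}.
\item Theorem~\ref{thm:lin} shows that, for dedicated caches, this rate is asymptotically optimal among schemes with linear answers when $K/N\to\infty$ and $M=o(N)$. The placement is unrestricted. The proof is in Section~\ref{sec:conv}.
\item Theorem~\ref{thm:all} bounds the rate of all schemes, including those with nonlinear answers, for dedicated caches and $K\ge N$. A factor of two remains in this bound.
\item Theorem~\ref{thm:cyc} extends Theorem~\ref{thm:lin} to cyclic wraparound access with $L(M+1)=o(N)$. The proof is in Section~\ref{sec:cyc}.
\end{itemize}

Several ingredients have earlier sources. Coding across files in the caches was used without privacy in~\cite{CFL,TC,GV}, and with privacy for two files and two users in~\cite{Zhang}. For $K=N$ and integer $1/M$, the non-private rate of~\cite{GV} is close to $N/(1+M)$, which is our formula at $\tau=0$. Aligning interference on large spaces of monomials goes back to~\cite{CJ}. Operators that delete the first letter of a word are classical in the theory of free Lie algebras~\cite{Reu}. As in~\cite{SJT}, our queries are linearly independent on the desired file and MDS coded on the others. The converse uses the Harder--Narasimhan filtration~\cite{HN}, a discrete Brascamp--Lieb inequality~\cite{BCCT,CDKSY}, and an energy-increment argument of the kind used for regularity lemmas. Theorem~\ref{thm:all} uses an entropy chain in the style of~\cite{YMA2}.

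\section{System Model}\label{sec:model}
Each of $S\ge2$ servers stores independent, uniformly distributed files $W_1,\dots,W_N$ of unit size. There are $C$ caches and $K$ users, and user $k$ reads a set $\mathcal L_k$ of $L$ caches. The network is \emph{regular} if all caches are read by the same number of users. The following networks are regular:
\begin{itemize}
\item \emph{dedicated caches}: $C=K$ and $\mathcal L_k=\{k\}$;
\item \emph{cyclic wraparound access}: $C=K$ and $\mathcal L_k=\{k,\dots,k+L-1\}$ modulo $K$;
\item \emph{combinatorial access}: $K=\binom CL$, and every set of $L$ caches has one user.
\end{itemize}

\textit{Placement Phase}: Cache $c$ stores a function $Z_c$ of the files, of length at most $M$ files. The placement is known to everyone.

\textit{Private Delivery Phase}: For a demand vector $\mathbf d\in[N]^K$, the users jointly draw discrete queries $Q_1,\dots,Q_S$, independently of the files. Server $s$ receives $Q_s$ and broadcasts an answer $A_s$, which is a function of $Q_s$ and the files. Correctness requires
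\[
H(W_{d_k}\mid Z_{\mathcal L_k},Q_{[S]},A_{[S]})=0\qquad\text{for all }k\text{ and }\mathbf d.
\]
Privacy requires that, for every set $\mathcal T$ of $T$ servers, the distribution of $Q_{\mathcal T}$ is the same for all $\mathbf d$. Here $0\le T<S$, and we put $\tau=T/S$. The setting of~\cite{Zhang,VR} is $T=1$, while $T=0$ means no privacy.

The rate is
\[
R=\max_{\mathbf d}\sum_{s=1}^S H(A_s\mid Q_s).
\]
This is at most the quantity $\sum_sH(A_s)$ used in~\cite{VR}. Our upper bounds count transmitted symbols, so all results hold under either definition.

A scheme has \emph{linear answers} if the files are vectors over a finite field and, for each value of $Q_s$, the answer $A_s$ is a linear function of the library. Nothing is assumed about its placement or its decoders. The schemes of~\cite{Zhang,VR} have linear answers. Let $R^*(M)$ be the infimum of the rate over all schemes and file lengths, and let $\Rl(M)$ be the infimum over schemes with linear answers.

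\section{Main Results}\label{sec:main}
For $M\ge0$, let $r(M)$ be the unique $r\in(0,1]$ with
\begin{equation}\label{eq:r}
M=\frac{(1-r)(1-\tau r)}{(1-\tau)r}=(1-r)+\frac{(1-r)^2}{(1-\tau)r}.
\end{equation}
The function $r(M)$ is decreasing. By~\eqref{eq:r}, $Mr(M)$ is increasing, so
\begin{equation}\label{eq:scale}
r(cM)\ge r(M)/c\qquad\text{for }c\ge1.
\end{equation}

\begin{theorem}\label{thm:ach}
For every regular network and all $N,S,T,M$,
\[
R^*(M)\le \Rl(M)\le N\,r(CM/K).
\]
In particular, $\Rl(M)\le Nr(M)$ for dedicated caches and for cyclic wraparound access, with any number of users.
\end{theorem}
\begin{proof}
See Section~\ref{sec:general}.
\end{proof}

The next theorem matches this rate when there are many users.

\begin{theorem}\label{thm:lin}
For dedicated caches and all $N,K,S,T,M$,
\[
\Rl(M)\ge N\,r(M)\left(1-6\sqrt{\frac NK}-\frac{2M}{(1-\tau)N}\right).
\]
Hence, for fixed $S$ and $T$, $\Rl(M)=(1+o(1))Nr(M)$ whenever $K/N\to\infty$ and $M/N\to0$.
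\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

For nonlinear answers we have a weaker bound.

\begin{theorem}\label{thm:all}
For dedicated caches and $K\ge N$, the rate $R$ of every scheme satisfies
\begin{equation}\label{eq:all}
NM\ge\sum_{i\ge0}\Big(N-R-i\big((1-\tau)R+1\big)\Big)^+.
\end{equation}
Consequently,
\[
R^*(M)\ge\max\Big\{N(1-M),\ \frac{Nr(M)}2-\frac1{1-\tau}\Big\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:unres}.
\end{proof}

By~\eqref{eq:r}, both $1-r\le M$ and $(1-r)/r\le M$, so $r(M)\le1-M+M^2/(1-\tau)$. For dedicated caches, every $N$ and every $K\ge N$, Theorems~\ref{thm:ach} and~\ref{thm:all} therefore give
\[
1-M\le\frac{R^*(M)}N\le 1-M+\frac{M^2}{1-\tau}.
\]
The lower bound holds without privacy too, so privacy is free to first order in $M$. For combinatorial access with $N=K$, the same bounds hold with $CM/N$ in place of $M$, because the caches and the answers to distinct demands determine the library. Apart from this, we claim no optimality for combinatorial access with $L\ge2$.

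\begin{theorem}\label{thm:cyc}
For cyclic wraparound access and all $N,K,L,S,T,M$,
\[
\Rl(M)\ge N\,r(M)\left(1-9\sqrt{\frac NK}-\frac{13}{1-\tau}\sqrt{\frac{L(M+1)}N}\right).
\]
Hence, for fixed $S$ and $T$, $\Rl(M)=(1+o(1))Nr(M)$ whenever $K/N\to\infty$ and $L(M+1)/N\to0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:cyc}.
\end{proof}

\subsection{Comparison with the product design of~\cite{Zhang,VR}}
Take dedicated caches, $S=2$ and $T=1$. Fix $M>0$, and let $N\to\infty$ and $K/N\to\infty$. Then $\Rl(M)/N$ tends to
\[
r(M)=\frac{M+3-\sqrt{(M+3)^2-8}}2 .
\]
The rate~\eqref{eq:pd} divided by $N$ tends to $2/M$. Memory sharing with the scheme that sends the whole library improves this to $1-M/8$ for $M\le4$. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Limit of $R/N$ for dedicated caches and two servers}\label{tab}
\begin{tabular}{|l|ccccc|}\hline
$M$ & $1/2$ & $1$ & $2$ & $4$ & $8$\\\hline
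Product design with memory sharing & 0.938 & 0.875 & 0.750 & 0.500 & 0.250\\
Theorem~\ref{thm:ach}, optimal for linear answers & 0.719 & 0.586 & 0.438 & 0.298 & 0.185\\
Lower bound~\eqref{eq:all} for all schemes & 0.600 & 0.444 & 0.300 & 0.185 & 0.106\\\hline
No privacy, linear answers: $1/(1+M)$ & 0.667 & 0.500 & 0.333 & 0.200 & 0.111\\
No privacy, uncoded placement~\cite{YMA1}: $(1-e^{-M})/M$ & 0.787 & 0.632 & 0.432 & 0.245 & 0.125\\\hline
\end{tabular}
\end{table}

At $M=1/2$ and $M=1$, the new private scheme has a lower rate than every non-private scheme with uncoded placement. For general $\tau$, privacy multiplies the optimal rate with linear answers by $(1+M)r(M)$ in this limit. This factor equals $1$ at $M=0$ and tends to the PIR factor $1/(1-\tau)$ as $M\to\infty$.

\section{Achievable Scheme in Theorem~\ref{thm:ach}}\label{sec:scheme}
The subfiles are polynomials, stored as lists of coefficients. A query specifies a \emph{derivation} of the polynomial ring, that is, a linear map $\partial$ with $\partial(fg)=(\partial f)g+f\,\partial g$. The values of a derivation on the variables can be chosen freely, and they determine it. An example comes first, and the general scheme follows.

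\subsection{Example}
Let $S=2$ and $T=1$, with dedicated caches. For each user $k$ and file $n$, take a block of six variables: $x_0,x_1$ of degree one, and $x_{00},x_{01},x_{10},x_{11}$ of degree two. We suppress the block index $(k,n)$.

\textbf{Placement Phase}: Let $f_{n,1},f_{n,01},f_{n,10},f_{n,11}$ be subfiles of $W_n$. They are polynomials in the variables of all the blocks. User $k$ stores
\[
Z=\sum_{n\in[N]}\big(x_1f_{n,1}+x_{01}f_{n,01}+x_{10}f_{n,10}+x_{11}f_{n,11}\big),
\]
where the $n$th term uses the variables of block $(k,n)$.

\textbf{Delivery Phase}: Server $1$ receives one uniform bit for each block. Server $2$ receives the same bits, flipped on the blocks $(k,d_k)$. Each server thus sees only uniform bits. A server that holds the bit $b$ for a block sets
\[
\partial x_b=1,\qquad \partial x_{b0}=x_0,\qquad \partial x_{b1}=x_1,
\]
and sets $\partial$ to zero on the other three variables of that block. Server $s$ then broadcasts $\partial_sf$ for every subfile $f$ of every file.

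User $k$ applies the four operators
\[
\partial_2\partial_1-\partial_1^2,\qquad \partial_1\partial_2-\partial_1^2,\qquad \partial_2^2-\partial_1^2,\qquad \partial_2-\partial_1
\]
to $Z$. Each term in which a subfile is differentiated can be computed from the answers and removed. In the remaining terms the operator acts only on a variable. These terms vanish for $n\ne d_k$, because $\partial_1=\partial_2$ on such a block. Suppose that server $1$ holds the bit $0$ for the block $(k,d_k)$; otherwise exchange the two servers. With $n=d_k$, the user is left with
\[
f_{n,01},\qquad f_{n,10},\qquad f_{n,11},\qquad f_{n,1}+x_0f_{n,10}+x_1f_{n,11}-x_1f_{n,01},
\]
and recovers all four subfiles.

Below we choose the subfiles so that lowering the degree by one multiplies the size by a factor $z$. Each server then sends a fraction $z$ of the library, and one unit of cache yields $z+3z^2$ units of the desired file. Take $z=1/4$, which gives rate $N/2$. The first-order operator alone would need $M=4$, as the product design does. The second-order operators reduce this to $16/7$, and operators of all orders reduce it to $3/2$.

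\subsection{General Description}\label{sec:general}
We first treat dedicated caches. For $M=0$, one server sends the library. Let $M>0$, and fix a rational number $z$ with $r(M)<Sz<1$. We construct a scheme of rate at most $NSz$. It depends on positive integers $\ell$ and $D$, which are chosen at the end.

Let $\F_0$ be a finite field with at least $S$ elements. Let $\Gamma$ be an $S\times S$ matrix over $\F_0$ of rank $T$ in which any $T$ columns are independent. A $T\times S$ Vandermonde matrix padded with zero rows will do. Let $\F$ be a finite extension of $\F_0$.

Put $E_j=(\F^S)^{\otimes j}$. We identify its standard basis with the words of length $j$ over $[S]$, and write $\langle\cdot,\cdot\rangle$ for the standard bilinear form. For words $\pi$ and $\rho$, let $\pi\ctr\rho=\rho'$ if $\rho=\pi\rho'$, and let $\pi\ctr\rho=0$ if $\rho$ does not begin with $\pi$. Extend $\ctr$ bilinearly. For $j\in[\ell]$ define
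\[
\mathcal N_j=\ker\Gamma^{\otimes j}\subseteq E_j,\qquad m_j=\dim\mathcal N_j=S^j-T^j .
\]
Choose vectors $e_{j,1},\dots,e_{j,m_j}\in E_j$ such that
\begin{equation}\label{eq:generic}
p\mapsto\big(\langle G^{\otimes j}p,e_{j,i}\rangle\big)_{i\in[m_j]}\ \text{ is a bijection }\mathcal N_j\to\F^{m_j}\ \text{ for every }G\in GL_S(\F_0).
\end{equation}
For each $G$, the determinant of this map is a nonzero polynomial over $\F_0$ in the coordinates of the $e_{j,i}$. There are finitely many $G$ and $j$, so the choice is possible when $\F$ is large enough.

For each $k\in[K]$, each $n\in[N]$ and each word $\pi$ of length between $1$ and $\ell$, introduce a variable $x_{k,n}(\pi)$ whose degree is the length of $\pi$. Put $x_{k,n}(\emptyset)=1$ for the empty word, and extend $x_{k,n}(\cdot)$ linearly. Let $\mathcal P_h$ be the space of homogeneous polynomials of degree $h$ over $\F$ in these commuting variables. Put
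\[
B_D=\sum_{h=0}^Dz^h\dim\mathcal P_h,\qquad \beta_\ell=\sum_{j=1}^{\ell}m_jz^j.
\]
Counting monomials gives
\begin{equation}\label{eq:hilbert}
\lim_{D\to\infty}B_D=\prod_{j=1}^{\ell}(1-z^j)^{-KNS^j}<\infty .
\end{equation}
Finally, choose a positive integer $\kappa$ such that $g_h=\kappa z^h$ is an integer for all $h\in[0:D+\ell]$.

\textbf{Placement Phase}: File $W_n$ consists of the subfiles
\[
f^{h,a}_{n,j,i}\in\mathcal P_{h-j},\qquad j\in[\ell],\quad i\in[m_j],\quad h\in[j:D+j],\quad a\in[g_h].
\]
For other values of $h$ we put $f^{h,a}_{n,j,i}=0$. User $k$ stores
\[
Z_k^{h,a}=\sum_{n\in[N]}\ \sum_{j\in[\ell]}\ \sum_{i\in[m_j]}x_{k,n}(e_{j,i})\,f^{h,a}_{n,j,i}\ \in\mathcal P_h,\qquad h\in[0:D+\ell],\quad a\in[g_h].
\]

\textbf{Delivery Phase}: Draw independent uniform matrices $G_{k,n}\in GL_S(\F_0)$, and put
\[
P_{k,n}=\begin{cases}G_{k,n}&\text{if }n=d_k,\\ G_{k,n}\Gamma&\text{if }n\ne d_k.\end{cases}
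\]
The query $Q_s$ lists the $s$th column $v^s_{k,n}$ of every matrix $P_{k,n}$. It defines the derivation
\[
\partial_s\,x_{k,n}(\pi)=x_{k,n}(v^s_{k,n}\ctr\pi),
\]
which maps $\mathcal P_h$ into $\mathcal P_{h-1}$ and kills constants. Server $s$ broadcasts $\partial_sf$ for every subfile $f$ of every file. These answers are linear.

\subsubsection*{Decoding}
For a word $\pi=s_1\cdots s_j$, put $\partial_\pi=\partial_{s_j}\cdots\partial_{s_1}$, and define $\partial_p$ for $p\in E_j$ by linearity. Applying the definition $j$ times gives
\begin{equation}\label{eq:act}
\partial_p\,x_{k,n}(e)=x_{k,n}\big((P_{k,n}^{\otimes j}p)\ctr e\big).
\end{equation}
Let $x$ be a known polynomial and $f$ a subfile. By the product rule, $\partial_\pi(xf)$ equals $(\partial_\pi x)f$ plus terms $(\partial_{\pi'}x)(\partial_{\pi''}f)$ in which the word $\pi''$ is nonempty. If $s$ is the first letter of $\pi''$, the user obtains $\partial_{\pi''}f$ by applying known derivations to the broadcast polynomial $\partial_sf$. All these extra terms are therefore known.

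Fix $h$ and $a$, and drop them from the notation. From $\partial_pZ_k$, user $k$ obtains
\[
\sum_{n,j',i}\big(\partial_p\,x_{k,n}(e_{j',i})\big)f_{n,j',i}.
\]
Let $p\in\mathcal N_j$. For $n\ne d_k$ we have $P_{k,n}^{\otimes j}p=G_{k,n}^{\otimes j}\Gamma^{\otimes j}p=0$, so the undesired files vanish by~\eqref{eq:act}. The terms with $j'<j$ vanish as well. With $n=d_k$, what remains is
\[
\sum_{i\in[m_j]}\langle G_{k,n}^{\otimes j}p,e_{j,i}\rangle f_{n,j,i}
+\sum_{j'>j}\ \sum_{i\in[m_{j'}]}\big(\partial_p\,x_{k,n}(e_{j',i})\big)f_{n,j',i}.
\]
Proceed in the order $j=\ell,\ell-1,\dots,1$. At step $j$ the second sum is already known. By~\eqref{eq:generic}, letting $p$ run over a basis of $\mathcal N_j$ then determines every $f_{n,j,i}$. Doing this for all $h$ and $a$ recovers $W_{d_k}$ without error.

\subsubsection*{Rate}
For $b\in[0:D]$, a file has $\sum_jm_jg_{b+j}=\kappa\beta_\ell z^b$ subfiles of degree $b$. It therefore has $\kappa\beta_\ell B_D$ symbols. For each file, a server sends
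\[
\kappa\beta_\ell\sum_{b=1}^Dz^b\dim\mathcal P_{b-1}=z\,\kappa\beta_\ell B_{D-1}
\]
symbols. Hence the rate is at most $NSz$.

\subsubsection*{Cache Size}
A cache holds $\kappa B_{D+\ell}$ symbols, that is, $B_{D+\ell}/(\beta_\ell B_D)$ files. By~\eqref{eq:hilbert}, this tends to $1/\beta_\ell$ as $D\to\infty$. Moreover,
\[
\lim_{\ell\to\infty}\beta_\ell=\frac1{1-Sz}-\frac1{1-Tz}=\frac{(1-\tau)Sz}{(1-Sz)(1-\tau Sz)}>\frac1M,
\]
by~\eqref{eq:r} and $Sz>r(M)$. So the memory constraint holds once $\ell$, and then $D$, is large enough.

\subsubsection*{Subpacketization}
The file length $\kappa\beta_\ell B_D$ is finite for each $z$, but it is very large. We have not tried to reduce it.

\subsubsection*{Proof of Privacy}
Fix a set $\mathcal T$ of $T$ servers. The columns indexed by $\mathcal T$ are independent both in the identity matrix and in $\Gamma$. After multiplication by a uniform invertible matrix, they form a uniformly distributed independent $T$-tuple in $\F_0^S$ in either case. These tuples are independent over the blocks $(k,n)$. Thus the distribution of $Q_{\mathcal T}$ does not depend on $\mathbf d$.

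\medskip
Letting $Sz$ decrease to $r(M)$ proves the theorem for dedicated caches. In a regular network, use the scheme for dedicated caches of size $CM/K$, with $\kappa$ multiplied by $L$. Split each user's content equally among the $L$ caches that it reads. Each cache receives $KL/C$ parts of size at most $CM/(KL)$, so it holds at most $M$ files. This proves Theorem~\ref{thm:ach}.\hfill$\square$

\section{Converse Bounds for Dedicated Caches}\label{sec:conv}
Privacy enters both converses in one way: the queries of $T$ servers can be held fixed while the demands vary. For linear answers we condition on the answers of these servers, and then bound what the other servers must send.

\subsection{Two facts about linear forms}
Let $\omega$ be a uniform point of an affine space over a finite field, and let $V$ be the space of affine forms on it, modulo constants. We identify a subspace $X\subseteq V$ with the random variable that lists the values of its forms at $\omega$. We write $|X|=H(X)$, which is proportional to $\dim X$. Conditioning on a value of a subspace $U$ gives the same situation, with $V/U$ in place of $V$.

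Let $U'\subseteq U$ and $X$ be subspaces. Since $(X+U')\cap U=(X\cap U)+U'$, the variables $X$ and $U$ are independent given $(X\cap U,U')$. For every random variable $Y$, the chain rule therefore gives
\begin{align}
I(X;Y\mid U')&=I(X\cap U;Y\mid U')+I(X;Y\mid X\cap U,U')\notag\\
&\le I(X\cap U;Y\mid U')+I(X;Y\mid U).\label{eq:split}
\end{align}
The second fact is a discrete Brascamp--Lieb inequality. We include a proof, which follows the method of~\cite{BCCT,CDKSY}.

\begin{lemma}\label{lem:bl}
For subspaces $X_1,\dots,X_m\subseteq V$, numbers $c_1,\dots,c_m,\lambda\ge0$ and any discrete random variable $Y$,
\[
\sum_jc_jI(X_j;Y)-\lambda I(V;Y)\le\max_{U\subseteq V}\varphi(U),\qquad\text{where }\ \varphi(U)=\sum_jc_j|X_j\cap U|-\lambda|U| .
\]
\end{lemma}
\begin{proof}
We use induction on $\dim V$; the case $V=0$ is trivial. The parameters $(c,\lambda)\ge0$ for which a given subspace maximizes $\varphi$ form a pointed polyhedral cone. On this cone both sides are linear in $(c,\lambda)$, so it suffices to consider a point on an extreme ray of it.

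Suppose that some $U\ne0,V$ is a maximizer at this point. By~\eqref{eq:split}, the left side is at most
\[
\Big[\sum_jc_jI(X_j\cap U;Y)-\lambda I(U;Y)\Big]+\Big[\sum_jc_jI(X_j;Y\mid U)-\lambda I(V;Y\mid U)\Big].
\]
By induction in $U$, the first bracket is at most $\varphi(U)$. For $U''\supseteq U$ we have $|(X_j+U)\cap U''|-|U|=|X_j\cap U''|-|X_j\cap U|$. By induction in $V/U$, the second bracket is thus at most $\max_{U''\supseteq U}\varphi(U'')-\varphi(U)=0$.

Otherwise only $0$ and $V$ can be maximizers. Apart from the sign constraints, at most one constraint of the cone is then tight. So at most two coordinates of the extreme ray are nonzero. If $\lambda=0$, the left side is at most $\varphi(V)$. If $\lambda>0$, at most one $c_j$ is nonzero, and the left side is at most $(c_j-\lambda)I(X_j;Y)\le\max\{\varphi(0),\varphi(X_j)\}$.
\end{proof}

\subsection{The key lemma}
The idea is as follows. A broadcast $X$ that serves user $k$ reveals about one file of information on the pair $(Z_k,W_{d_k})$, which has entropy at most $1+M$. If $X$ covers all parts of the library evenly, it must then cover a fraction $1/(1+M)$ of the whole library. The proof divides the library into layers that are covered evenly. It also shows that, with many users, revealing one more demand hardly changes these layers.

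\begin{lemma}\label{lem:key}
Let $V$ be spanned by subspaces $W_1,\dots,W_N$. Let $Z_1,\dots,Z_K$ be arbitrary functions of $\omega$ with $H(Z_k)\le M$. Let $d_1,\dots,d_K$ be independent and uniform on $[N]$, and let $X$ be a random subspace, with $(\mathbf d,X)$ independent of $\omega$. Suppose that, for every possible value of $(\mathbf d,X)$ and every $k$, $H(W_{d_k}\mid Z_k,X)=0$. Then, for all $\theta\in(0,1]$ and all integers $J\ge1$,
\[
\Big(1+\frac{2JN}K\Big)\E|X|\ \ge\ (2\theta-\theta^2)\Big(1-\frac1J\Big)(|V|-M)-\theta^2NM .
\]
\end{lemma}
\begin{proof}
Entropies are taken over $\omega$ with $(\mathbf d,X)$ fixed, and $\E$ averages over $(\mathbf d,X)$. Put $\delta=(2\theta-\theta^2)/J$ and $\lambda_i=i\delta$ for $i\in[0:J]$. For $k\in[0:K]$ define
\[
\varphi_{k,i}(U)=\E\big[\,|X\cap U|\ \big|\ d_{[k]}\big]-\lambda_i|U|,\qquad \Phi_{k,i}=\max_{U\subseteq V}\varphi_{k,i}(U).
\]
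Then $0\le\Phi_{k,i}\le\Phi_{k,0}=\E[\,|X|\mid d_{[k]}]$.

\emph{Step 1: the layers.} Fix $k\in[K]$. Let $U_i$ be a maximizer of $\varphi_{k-1,i}$, chosen as a function of $d_{[k-1]}$, with $U_0=V$. For any subspaces $U$ and $U'$,
\[
|X\cap U|+|X\cap U'|\le|X\cap U\cap U'|+|X\cap(U+U')|.
\]
It follows that
\[
\Phi_{k-1,i}+\Phi_{k-1,i-1}\le\varphi_{k-1,i}(U_i\cap U_{i-1})+\varphi_{k-1,i-1}(U_i+U_{i-1})-\delta\big(|U_i|-|U_i\cap U_{i-1}|\big).
\]
By maximality the last term is zero, so $U_i\subseteq U_{i-1}$. Also $\Phi_{k-1,i-1}\ge\varphi_{k-1,i-1}(U_i)=\Phi_{k-1,i}+\delta|U_i|$. Summing over $i$ gives
\begin{equation}\label{eq:area}
\delta\sum_{i=1}^J\E|U_i|\le\E|X| .
\end{equation}
Put $\Delta_{k,i}=\Phi_{k,i}-\varphi_{k,i}(U_i)\ge0$. As $U_i$ depends only on $d_{[k-1]}$, we have $\E\Delta_{k,i}=\E\Phi_{k,i}-\E\Phi_{k-1,i}$. Hence, for each $i$,
\begin{equation}\label{eq:tel}
\sum_{k=1}^K\E\Delta_{k,i}\le\E|X| .
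\end{equation}

\emph{Step 2: what $X$ reveals in one layer.} Let $Y=(Z_k,W_{d_k})$, and put
\[
x_i=I(X;Y\mid U_i),\qquad y_i=H(Y\mid U_i).
\]
Then $x_0=y_0=0$ and $y_i-y_{i-1}=I(U_{i-1};Y\mid U_i)\ge0$. Fix $d_{[k]}$, and apply Lemma~\ref{lem:bl} in the space $U_{i-1}$ to the random variable $(Y,U_i)$, with $\lambda=\lambda_i$. The subspaces are the possible values of $X\cap U_{i-1}$, weighted by their conditional probabilities. This gives
\[
\varphi_{k,i}(U_i)+\E\big[I(X\cap U_{i-1};Y\mid U_i)\ \big|\ d_{[k]}\big]-\lambda_i(y_i-y_{i-1})\le\Phi_{k,i}.
\]
By~\eqref{eq:split}, $x_i-x_{i-1}\le I(X\cap U_{i-1};Y\mid U_i)$. Therefore
\begin{equation}\label{eq:layer}
\E(x_i-x_{i-1})\le\lambda_i\,\E(y_i-y_{i-1})+\E\Delta_{k,i}.
\end{equation}

\emph{Step 3: what decoding requires.} Since $W_{d_k}$ is a function of $(Z_k,X)$,
\begin{equation}\label{eq:mem}
y_J-x_J=H(Y\mid X,U_J)\le H(Z_k)\le M,
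\end{equation}
and $x_i\ge I(X;W_{d_k}\mid U_i,Z_k)=H(W_{d_k}\mid U_i,Z_k)$. The demand $d_k$ is uniform and independent of the choice of $U_i$. Also $\sum_nH(W_n\mid U_i,Z_k)\ge H(V\mid U_i,Z_k)$. Thus
\begin{equation}\label{eq:need}
\E x_i\ge\frac{|V|-M-\E|U_i|}N .
\end{equation}

\emph{Step 4: summation.} Let
\[
\mu_i=\frac{2\theta-\lambda_i}{\theta^2}=1+\frac{(J-i)\delta}{\theta^2}.
\]
Then $0<\mu_i\le2/\theta$ and $\mu_i\lambda_i\le1$. Multiply~\eqref{eq:layer} by $\mu_i$ and sum over $i\in[J]$. Summation by parts gives
\[
\E x_J+\frac\delta{\theta^2}\sum_{i=1}^{J-1}\E x_i\le\E y_J+\frac2\theta\sum_{i=1}^J\E\Delta_{k,i}.
\]
Now use~\eqref{eq:mem}, \eqref{eq:need} and~\eqref{eq:area}, and multiply by $N\theta^2$:
\[
(J-1)\delta\,(|V|-M)-\E|X|\le\theta^2NM+2\theta N\sum_{i=1}^J\E\Delta_{k,i}.
\]
Average over $k$. By~\eqref{eq:tel} and $\theta\le1$, the last term becomes at most $(2JN/K)\,\E|X|$, which proves the lemma.
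\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}
The bound is negative for $K<N$, so let $K\ge N$. Take a scheme with linear answers and rate $R$, and draw the demands independently and uniformly. For each value of $Q_s$, the answer $A_s$ is a subspace of the linear forms on the library, and $\sum_s\E|A_s|\le R$.

Fix a set $\mathcal T$ of $T$ servers, and condition on their queries and on the values of their answers. By privacy, the demands are still independent and uniform. The library is now uniform on an affine space, independently of the demands and the other queries. The space $V$ of forms on it is spanned by the files, and
\[
|V|\ge N-\sum_{s\in\mathcal T}|A_s| .
\]
Let $X\subseteq V$ be spanned by the other answers, so that $|X|\le\sum_{s\notin\mathcal T}|A_s|$. Lemma~\ref{lem:key} applies. Averaging its conclusion over the conditioning, and then over all $\mathcal T$, gives
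\begin{equation}\label{eq:priv}
\Big(1+\frac{2JN}K\Big)(1-\tau)R\ge(2\theta-\theta^2)\Big(1-\frac1J\Big)(N-\tau R-M)-\theta^2NM .
\end{equation}

Write $r=r(M)$ and $u=1-\tau r$. We may assume $R\le Nr$, so that $N-\tau R\ge Nu$. Choose $\theta=u/(u+M)$. By~\eqref{eq:r},
\[
(2\theta-\theta^2)u-\theta^2M=\theta u=\frac{u^2}{u+M}=(1-\tau)r,
\]
and in particular $\theta\le r$. The right side of~\eqref{eq:priv} is therefore at least
\[
N(1-\tau)r-2\theta\Big(\frac{Nu}J+M\Big)\ge N(1-\tau)r\Big(1-\frac2J-\frac{2M}{(1-\tau)N}\Big).
\]
Using $R\le Nr$ once more, we get
\[
R\ge Nr\Big(1-\frac2J-\frac{2JN}K-\frac{2M}{(1-\tau)N}\Big).
\]
For $J=\lceil\sqrt{K/N}\,\rceil$ we have $2/J+2JN/K\le6\sqrt{N/K}$, and the theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:unres}
Fix $J\in[N]$ and a set $\mathcal T$ of $T$ servers. Consider $J$ rounds. In round $j$, user $k\in[N]$ demands $W_{k+j}$, with indices modulo $N$, and any other users demand $W_1$. By privacy, we can draw $Q_{\mathcal T}$ once for all rounds. In each round we then draw the other queries from their conditional distribution given $Q_{\mathcal T}$.

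Let $O_j$ consist of the queries of all rounds and the answers of the first $j$ rounds. Then $(Z_k,O_j)$ determines $W_{k+j}$. Alternating the chain rule with further conditioning gives
\[
M\ge H(Z_k\mid O_1)\ge\sum_{j=1}^JH(W_{k+j}\mid O_j,W_{k+1},\dots,W_{k+j-1}).
\]
Sum over $k\in[N]$. For each $j$, keep only the terms whose file index $n=k+j$ lies in $[j:N]$, and enlarge the conditioning to $W_{[n-1]}$. We obtain
\[
NM\ge\sum_{j=1}^JH(W_{[j:N]}\mid O_j,W_{[j-1]})\ge\sum_{j=1}^J\Big(H(W_{[N]}\mid O_j)-(j-1)\Big).
\]
The servers in $\mathcal T$ give the same answers in all rounds. So the average of $H(W_{[N]}\mid O_j)$ over $\mathcal T$ is at least $N-\tau R-j(1-\tau)R$. The summands in~\eqref{eq:all} are nonincreasing and vanish for $i\ge N$, so the best choice of $J$ gives~\eqref{eq:all}.

The term $i=0$ gives $R\ge N(1-M)$. For the second bound, put $r'=(R+\frac1{1-\tau})/N$. If $r'\ge1$, there is nothing to prove. Otherwise use
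\[
\sum_{i\ge0}(g-ia)^+\ge\frac g2+\frac{g^2}{2a}\qquad(g\ge0,\ a>0),
\]
which is the trapezoid inequality for a convex function. Take $g=N(1-r')\le N-R$ and $a=(1-\tau)Nr'$. Then~\eqref{eq:all} gives
\[
2M\ge(1-r')+\frac{(1-r')^2}{(1-\tau)r'} .
\]
By~\eqref{eq:r} and~\eqref{eq:scale}, $r'\ge r(2M)\ge r(M)/2$.\hfill$\square$

\section{Cyclic Wraparound Cache Access}\label{sec:cyc}
We prove Theorem~\ref{thm:cyc} by merging consecutive users. Put $\varepsilon=\sqrt{L(M+1)/N}$. We may assume $\varepsilon\le1/4$ and $K\ge N$, since otherwise the bound is negative. Let $w=\lceil L/\varepsilon\rceil$. Then
\[
L/w\le\varepsilon,\qquad w(M+1)/N\le2\varepsilon\le1/2 .
\]

Take a scheme with linear answers and rate $R$. Form $N'=\lfloor N/w\rfloor$ large files, each consisting of $w$ files, and set the remaining files to zero. Form $K'=\lfloor K/w\rfloor$ disjoint groups of $w$ consecutive users. A group reads at most $w+L-1$ caches, and we regard their contents as its dedicated cache. A group requests a large file by letting its members request the $w$ files in it. Users outside the groups make a fixed request.

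This is a private scheme with linear answers for $K'$ users with dedicated caches and $N'$ files. Measured in large files, its cache size is at most $M'=(1+\varepsilon)M$ and its rate is at most $R/w$. The choice of $w$ gives
\[
wN'\ge(1-2\varepsilon)N,\qquad \frac{N'}{K'}\le\frac{2N}K,\qquad \frac{M'}{N'}\le\frac{2(1+\varepsilon)wM}N\le5\varepsilon ,
\]
and~\eqref{eq:scale} gives $r(M')\ge(1-\varepsilon)r(M)$. If the bound in Theorem~\ref{thm:cyc} is positive, Theorem~\ref{thm:lin} now yields
\begin{align*}
R&\ge Nr(M)(1-2\varepsilon)(1-\varepsilon)\Big(1-9\sqrt{\frac NK}-\frac{10\varepsilon}{1-\tau}\Big)\\
&\ge Nr(M)\Big(1-9\sqrt{\frac NK}-\frac{13\varepsilon}{1-\tau}\Big).
\end{align*}
Together with Theorem~\ref{thm:ach}, this proves Theorem~\ref{thm:cyc}.\hfill$\square$

\end{document}
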